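# Episodic input design at a rate independent of the unknown dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost in optimal input design when the dynamics are not known in advance. The setting is a fully observed linear system with $d$ states and inputs in total, sub-Gaussian noise of known covariance, and a feasible budget on a positive definite state–input energy. Experiments are episodes that restart from the origin and may end before the horizon. For any concave homogeneous information criterion, we give a Frank–Wolfe scheme that never exceeds the total budget of $N$ episodes. With high probability, it attains the optimal value for known dynamics up to a relative loss $\tilde{\mathcal O}(d/\sqrt N+d^2\log^2\kappa/N)$, where $\kappa$ is a budget-to-noise ratio. The bound does not involve the system matrices, which may be arbitrarily large, unstable or weakly controllable. We show that the rate $d/\sqrt N$ cannot be improved in the worst case, and that some dependence on $\kappa$ is necessary. Given an upper bound on the optimal cost, the method also learns the finite-horizon LQR to relative error $\tilde{\mathcal O}(d^2/N)$, after a burn-in of order $d^2$ up to logarithms.

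## I. Introduction

The most informative experiment on a dynamical system depends on the system, which is what the experiment is meant to reveal. For known linear dynamics, Bencherki, Lee, Matni and Rantzer [1] pose input design as a convex problem over the covariances that causal policies can generate within an energy budget, and solve it by Frank–Wolfe. For unknown dynamics, they propose to alternate estimation and design over episodes. They give no guarantee for this scheme, and note that it may overspend the budget on the true system.

Adaptive designs are known to be efficient eventually. For stable systems, they match the design for known dynamics asymptotically [2], and in finite time up to constant factors [3]–[5]. Closest to our setting, [6] combines Frank–Wolfe with regret minimization, assuming bounded regressors, a bound on the parameter norm and a lower bound on the attainable excitation. In these results, the time until the guarantee takes effect depends on the unknown system through stability margins, norms or Gramians. Such quantities can be exponential in the dimension, as can the cost of learning several control tasks [7]–[9]. We show that, in the episodic setting of [1] with early termination allowed, the optimal design can be learned at a rate that involves none of them.

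**Contributions.** We assume full state observation, sub-Gaussian noise of known covariance, and a feasible budget with a positive definite weight. As in [1], the final state of an episode is not charged to the budget.

*(i)* We prove a multiplicative comparison between the covariances that a linear policy generates on two models. Its constants involve neither the horizon nor the dynamics.

*(ii)* We give an algorithm, based on convex programming, that respects the total budget and has relative loss $\tilde{\mathcal O}(d/\sqrt N+d^2\log^2\kappa/N)$ with high probability. Here $\kappa$ is a known budget-to-noise ratio.

*(iii)* We prove a worst-case lower bound of order $\min\{1,d/\sqrt N\}$ for A-optimal design, and show that the dependence on $\kappa$ cannot be removed.

*(iv)* Given an upper bound on the optimal cost, we learn the finite-horizon LQR to relative error $\tilde{\mathcal O}(d^2/N)$, after a burn-in of order $d^2$ up to logarithms. This rate is optimal, up to logarithms, for experiments that cost a constant multiple of the optimum.

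## II. Problem formulation

Let $z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m$ and $d=n+m$, and consider

$$x_{t+1}=\theta z_t+w_t,\qquad x_0=0,\qquad \theta=[A\ B].\tag{1}$$

Write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. For a causal, possibly randomized policy $\pi$ and an energy weight $W$, define

$$\Sigma^\pi(h)=\mathbb E^\pi\sum_{t=0}^{h-1}z_tz_t^\top,\qquad \mathcal D_h(\beta')=\{\Sigma^\pi(h):\langle W,\Sigma^\pi(h)\rangle\le\beta'\}.\tag{2}$$

For a horizon $H$ and a budget $\beta$, let $\mathcal D=\mathcal D_H(\beta)$. The design problem for known dynamics is

$$\phi^\star=\sup_{\Sigma\in\mathcal D}\phi(\Sigma_0+\Sigma).\tag{3}$$

Here $\Sigma_0\succeq0$ represents prior information. The criterion $\phi$ is nonnegative, concave, positively homogeneous and not identically zero on the positive semidefinite cone [10]. It is therefore monotone, and positive on positive definite matrices. Examples are $(\det\Sigma)^{1/d}$, $\lambda_{\min}(\Sigma)$ and the A-criterion $1/\operatorname{Tr}(W_1\Sigma^{-1})$ with $W_1\succ0$, which is zero for singular $\Sigma$. The A-criterion gives the problem of [1].

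A *learner* knows the problem data except $\theta$ and runs at most $N$ episodes. Each episode starts from $x_0=0$ with fresh noise, and the learner may end it after any number $h\le H$ of steps. The episode then reveals $x_1,\dots,x_h$ and contributes $Z=\sum_{t<h}z_tz_t^\top$. The sum $\Lambda$ of these matrices must satisfy

$$\langle W,\Lambda\rangle\le N\beta\quad\text{on every sample path}.\tag{4}$$

Since $z_t$ is known before it is applied, (4) can always be enforced by stopping.

### A. Motivation

We compare $\phi(\Sigma_0+\Lambda/N)$ with $\phi^\star$. By Jensen's inequality, an experimenter who knows $\theta$ and runs $N$ full episodes under (4) cannot exceed $\phi^\star$ in expectation.

The realized matrix $\Lambda$ is what determines the accuracy of estimation. For example, suppose the noise is standard Gaussian and the rows of $\theta$ have independent Gaussian priors with precision $N\Sigma_0\succ0$. The posterior mean-square error, weighted by $W_1$, is then exactly $n\operatorname{Tr}(W_1(N\Sigma_0+\Lambda)^{-1})$, however the inputs were adapted.

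**Assumption 1.**

*(i)* $W\succ0$, $H\ge2$ and $\mathcal D\neq\emptyset$.

*(ii)* The $w_t$ are i.i.d. with mean zero and covariance $I$. For a known $\sigma\ge1$ and all $a$, they satisfy $\mathbb E\exp(a^\top w_t)\le\exp(\sigma^2|a|^2/2)$.

Any known positive definite covariance can be normalized to $I$ by changing state coordinates. Feasibility is the only condition on $\theta$. The letters $C,c$ denote positive constants that depend only on $\sigma$ and may change from line to line. The budget-to-noise ratio is

$$\kappa=\beta/\lambda_{\min}(W).$$

Feasibility forces $\kappa\ge n(H-1)$, and the horizon will enter our bounds only through $\log\kappa$.

A policy is *linear* if $u_t=K_tx_t+L_t\nu_t$, where $K_t,L_t$ are fixed and the $\nu_t$ are independent standard Gaussian vectors.

**Lemma 1 (Feasible sets; [1, Lemma 1 and proof of Lemma 4]).** *For every model, $\mathcal D_h(\beta')$ is convex and compact. It consists of the sums $\sum_{t<h}X_t$ of energy at most $\beta'$ such that $X_t\succeq0$, $[X_0]_{xx}=0$ and $[X_{t+1}]_{xx}=\theta X_t\theta^\top+I$. Each of its elements is generated by a linear policy.*

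From now on, a hat marks quantities computed with a model $\hat\theta$ in place of $\theta$.

**Lemma 2 (Model comparison).** *Let $\pi$ be linear, $\Delta=\theta-\hat\theta$ and $\eta^2=\langle\Delta^\top\Delta,\hat\Sigma^\pi(h-1)\rangle$. Then*

$$(1-\eta)_+^2\,\Sigma^\pi(h)\preceq\hat\Sigma^\pi(h)\preceq(1+\eta)^2\,\Sigma^\pi(h).\tag{5}$$

*If $\Delta^\top\Delta\preceq\varepsilon G$ with $0<\varepsilon<1$, and $s\ge\langle G,\hat\Sigma^\pi(h-1)\rangle$, then*

$$(1-\varepsilon)(1-s)\,\Sigma^\pi(h)\preceq\hat\Sigma^\pi(h)\preceq(1+\varepsilon)(1+s)\,\Sigma^\pi(h).\tag{6}$$

*Proof.* The vector $\xi=(w_0,\dots,w_{h-2},\nu_0,\dots,\nu_{h-1})$ has identity covariance. Write the two trajectories as $z_t=\Phi_t\xi$ and $\hat z_t=\hat\Phi_t\xi$, and define the square matrix $F$ by

$$F\xi=(\Delta\hat z_0,\dots,\Delta\hat z_{h-2},0,\dots,0).$$

Since $\hat x_{t+1}=\theta\hat z_t+(w_t-\Delta\hat z_t)$, the sequence $\hat z$ is the response of the true closed loop to $(I-F)\xi$. Thus $\hat\Phi_t=\Phi_t(I-F)$, and

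$$\hat\Sigma^\pi(h)=\sum_{t<h}\Phi_t(I-F)(I-F)^\top\Phi_t^\top.$$

Now $\|F\|_2\le\|F\|_F=\eta$ gives (5). For (6), use $\eta\le\sqrt{\varepsilon s}$ and $2\sqrt{\varepsilon s}\le\varepsilon+s$. The lower bound is trivial when $s>1$. ∎

The identity $\hat\Phi_t=\Phi_t(I-F)$ is a finite-horizon form of the robustness identity of system level synthesis [11]. The closest inequality we know is the simulation lemma of [12], which compares scalar costs and carries a factor $\sqrt H$. Two features of (5) matter below: $\eta^2$ is linear in the covariance, and it involves only the first $h-1$ steps.

## III. Frank–Wolfe with unknown dynamics

Fix $\delta\in(0,1/10)$. For $\bar G\succ0$ and $R\ge1$, call $(\bar\theta,\bar G)$ an *$R$-prior* if

$$(\theta-\bar\theta)^\top(\theta-\bar\theta)\preceq\bar G,\qquad \langle\bar G,\Sigma\rangle\le R\quad\text{for all }h\le H,\ \Sigma\in\mathcal D_h(6\beta).$$

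A *stage* starts from such a pair and an accuracy $\varepsilon\in(0,1/4]$, and lasts at most $N$ episodes. Let $\rho=C_1d\log(NR/\delta)$, with $C_1\ge1$ sufficiently large. Before its $k$th episode, the stage uses its own data to compute

$$\Gamma_k=\bar G^{-1}+\sum_{j<k}Z_j,\qquad \hat\theta_k=\Big(\bar\theta\bar G^{-1}+\sum x_{t+1}z_t^\top\Big)\Gamma_k^{-1},\qquad G_k=\frac\rho\varepsilon\Gamma_k^{-1}.\tag{7}$$

The radius $\rho$ is chosen so that, with high probability,

$$(\theta-\hat\theta_k)^\top(\theta-\hat\theta_k)\preceq\varepsilon G_k.\tag{8}$$

Using the model $\hat\theta_k$, the stage then computes

$$g_h=\max_{\Sigma\in\hat{\mathcal D}_h(2\beta)}\langle G_k,\Sigma\rangle,\qquad h=1,\dots,H,\tag{9}$$

with $g_h=0$ if the set is empty. There are two kinds of episode.

*Probing.* If some $g_h$ exceeds $1/2$, take the smallest such $h$ and a maximizer $\hat\Sigma_k$ in (9). Run, for $h$ steps, a linear policy that generates $\hat\Sigma_k$ on the model.

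*Design.* Otherwise, take a Frank–Wolfe step on a smoothed criterion. Let $\mathcal M=\{M\succeq0:\langle M,\Sigma\rangle\ge\phi(\Sigma)\text{ for all }\Sigma\succeq0\}$ and $\gamma=\sqrt N$. For $V\succ0$, define

$$\Psi(V)=\min_{M\in\mathcal M}\{\langle M,V\rangle-\gamma\log\det M\}.\tag{10}$$

The iterate starts at $V_1=U/(100\phi(U))$, where $U=\Sigma_0+\bar G^{-1}$. Let $M_k\succ0$ be the minimizer in (10) at $V_k$, and let $\hat\Sigma_k$ solve

$$\begin{aligned}v_k=\max_{\Sigma\in\hat{\mathcal D}_H(2\beta)}\ &\frac{\langle M_k,\Sigma_0+\Sigma\rangle}{(1-\varepsilon)(1-\langle G_k,\Sigma\rangle)}\\ \text{s.t. }\ &\langle W,\Sigma\rangle\le(1+\varepsilon)(1+\langle G_k,\Sigma\rangle)\beta.\end{aligned}\tag{11}$$

Run, for $H$ steps, a linear policy that generates $\hat\Sigma_k$ on the model, and update

$$V_{k+1}=V_k+(\Sigma_0+Z_k)/v_k.\tag{12}$$

Probing episodes leave $V_k$ unchanged. If (11) is infeasible, the stage ends.

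For either kind of episode, let $s_k=\langle G_k,\hat\Sigma_k\rangle$. Let $\mathbb E_k$ denote expectation given everything before the episode, and put $\Sigma_k=\mathbb E_kZ_k$.

**Lemma 3 (One episode).** *Let Assumption 1 and (8) hold. Then:*

*(i) $\langle W,\Sigma_k\rangle\le6\beta$ and $\langle G_k,\Sigma_k\rangle\ge\frac25\min\{1,s_k\}$.*

*(ii) If all $g_h\le1/2$, then $(\hat\theta_k,G_k)$ is a $100$-prior.*

*(iii) If all $g_h\le1/2$, then (11) is feasible, $v_k>0$, $v_k\ge\phi^\star$, $s_k\le1/2$, and*

$$1-2\varepsilon-2s_k\le\frac{\langle M_k,\Sigma_0+\Sigma_k\rangle}{v_k}\le1,\qquad\langle W,\Sigma_k\rangle\le(1+6\varepsilon+6s_k)\beta.$$

*Proof.* See Appendix A. ∎

**Lemma 4 (One stage).** *Let Assumption 1 hold and start a stage from an $R$-prior. With probability at least $1-3\delta$, (8) holds throughout, and*

$$\sum_k\langle\bar G,Z_k\rangle\le NR/\delta,\qquad\sum_k\min\{1,s_k\}\le C\rho^2/\varepsilon.$$

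*In particular, there are at most $C\rho^2/\varepsilon$ probing episodes.*

*Proof.* See Appendix B. ∎

The first prior comes from the two-step policy

$$u_0=0,\qquad u_1=-W_{uu}^{-1}W_{ux}x_1+\sqrt{\beta/m}\,W_{uu}^{-1/2}\nu_1.$$

Since $x_1=w_0$, its covariance $\Xi=\mathbb Ez_1z_1^\top\succ0$ is known.

**Lemma 5 (Initialization).** *Under Assumption 1, $\langle W,\Xi\rangle\le2\beta$. Run the two-step policy $N_0=\lceil C_0(d+\log(1/\delta))\rceil$ times, with $C_0$ sufficiently large, and let $\bar\theta$ be the least-squares estimate. With probability at least $1-2\delta$, the pair $(\bar\theta,\Xi^{-1})$ is a $6m\kappa$-prior and $\sum_kZ_k\succeq\Xi$.*

*Proof.* See Appendix B. ∎

We now assemble the algorithm. Set

$$\alpha=\frac{d\log(N/\delta)}{\sqrt N}+\frac{d^2\log^2\kappa}{N},\tag{13}$$

and let $C_2$ be a sufficiently large constant. If $C_2\alpha\ge1$, run no episodes. Otherwise:

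1. Initialize as in Lemma 5.
2. From the resulting pair, run a stage with $R=6m\kappa$ and $\varepsilon=1/4$. End it as soon as all $g_h\le1/2$, and return $(\hat\theta_k,G_k)$.
3. From the returned pair, run a stage with $R=100$ and $\varepsilon=\rho/\sqrt N$ for $N'=\lfloor(1-C_2\alpha)N\rfloor$ episodes.

As a safeguard, the algorithm stops if its next step would violate (4) or exceed $N$ episodes.

**Theorem 1 (Uniform efficiency).** *Let Assumption 1 hold. The algorithm satisfies (4), and with probability at least $1-10\delta$,*

$$\phi\Big(\Sigma_0+\frac\Lambda N\Big)\ge\Big(1-C\,\frac{d\log(N/\delta)}{\sqrt N}-C\,\frac{d^2\log^2\kappa}{N}\Big)\phi^\star.\tag{14}$$

*On the same event, every policy it uses has expected energy at most $6\beta$ on the true system, and at most $C\alpha N$ episodes are shorter than $H$. The constant $C$ depends only on $\sigma$.*

*Proof.* See Appendix C. ∎

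**Remark 1 (Ingredients).** Frank–Wolfe with an optimistic or no-regret oracle appears in [6], [13], and optimistic semidefinite programs for LQR appear in [14]. Dividing by $v_k$ in (12) follows the idea behind width-independent packing algorithms [15]. Probing at the first uncertain horizon is what keeps the energy bounded without a stabilizing controller.

**Remark 2 (Computation).** Problem (9) is the budget-constrained LQ problem treated in [1, Section IV]. By Lemma 1, (11) is a linear-fractional program with semidefinite constraints, so homogenization turns it into one semidefinite program. Problem (10) is convex in a $d\times d$ matrix. We assume that these programs are solved exactly.

## IV. The rate cannot be improved

The next result applies to all learners, including nonlinear ones that adapt within episodes. In both parts the noise is standard Gaussian and $\Sigma_0=0$.

**Theorem 2 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following hold.*

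*(i) For every $d\ge3$ and $N\ge C$, there is an A-optimal design problem with $H=2$ and $\kappa=2$ in which every learner, on some system satisfying Assumption 1, has*

$$\mathbb E\,\phi(\Lambda/N)\le\big(1-c\min\{1,d/\sqrt N\}\big)\phi^\star.$$

*(ii) For every $N\ge2$, there is a problem with $d=3$, a linear criterion and $\log\kappa\le CN\log N$ in which every learner, on some system satisfying Assumption 1, has $\phi(\Lambda/N)\le\phi^\star/100$ with probability at least $1/2$.*

*In both cases $\phi^\star>0$.*

*Proof.* See Appendix D. ∎

Take $\delta=1/N$ in Theorem 1 and compare with part *(i)*. Over problems with $\kappa$ at most a fixed constant $\kappa_0\ge2$, the minimax expected relative loss is $\min\{1,d/\sqrt N\}$ up to a factor of order $\log N$. The instance in *(i)* is a budgeted form of bandit phase retrieval [16]. Part *(ii)* shows that a burn-in of order $\log\kappa/\log\log\kappa$ can be necessary even in fixed dimension.

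## V. Extensions and applications

### A. Input design for system identification

Let $f(\Sigma)=\operatorname{Tr}(W_1(\Sigma_0+\Sigma)^{-1})$ be the objective of [1]. Under Assumption 1, when $C\alpha\le1/2$, Theorem 1 gives

$$f(\Lambda/N)\le(1+2C\alpha)\min_{\Sigma\in\mathcal D}f(\Sigma)$$

with probability at least $1-10\delta$. The budget holds for the true dynamics. The relative error does not depend on the conditioning of $W_1$ or $\Sigma_0$, or on how close $\beta$ is to the smallest feasible budget.

### B. Learning the finite-horizon LQR

Now read $W$ as a control cost. Put $J(\pi)=\langle W,\Sigma^\pi(H)\rangle$ and $J^\star=\min_\pi J(\pi)$. Feasibility then says that $\beta$ is a known upper bound on $J^\star$.

The excess cost of certainty equivalence is known to be quadratic in the model error, with system-dependent constants [17], [18]. If the error is measured along nearly optimal trajectories, the constant becomes absolute.

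**Lemma 6 (Certainty equivalence).** *Let Assumption 1 hold and $\Delta=\theta-\hat\theta$. Suppose that $\langle\Delta^\top\Delta,\Sigma\rangle\le\eta^2$ for all $\Sigma\in\mathcal D_H(2J^\star)$, where $0\le\eta\le1/10$. Then the optimal policy $\hat\pi$ for $\hat\theta$ satisfies $J(\hat\pi)\le(1+169\eta^2)J^\star$.*

*Proof.* See Appendix E. ∎

**Theorem 3 (Sample complexity of LQR).**

*(i) Let Assumption 1 hold and $N\ge Cd^2\log^2(N\kappa/\delta)$. There is an algorithm that, with probability at least $1-8\delta$, uses at most $N$ episodes, each of expected cost at most $6\beta$, and returns a linear policy with*

$$J(\hat\pi)\le\Big(1+C\,\frac{d^2\log^2(N/\delta)}N\Big)J^\star.$$

*(ii) For every $d\ge3$, there is a family of systems with standard Gaussian noise, $H=3$, $W=I$ and $J^\star=5/2$ with the following property. Any procedure that spends total energy at most $\mathcal E$ and returns a linear policy has, on some member of the family,*

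$$\mathbb E\min\{1,J(\hat\pi)/J^\star-1\}\ge c\min\{1,d^2J^\star/\mathcal E\}.$$

*Proof.* See Appendix F. ∎

Suppose $\beta\le2J^\star$ and $K$ episodes are to be played, with $K$ large enough for part *(i)* to apply to $N=\lceil d\sqrt K\rceil$. Exploring and then committing to $\hat\pi$ gives cumulative expected excess cost $\tilde{\mathcal O}(J^\star d\sqrt K)$, with high probability. The closest bound proportional to $J^\star$ is in [12], which also covers nonlinear systems and uses only full episodes. It is polynomial in $H$, has a further term governed by the largest second moment of the cost over the policy class, and assumes an oracle for optimistic planning.

There is no conflict with the exponential lower bounds of [7]–[9]. Those fix the input power, measure absolute regret or forbid resets. Here both the error and the permitted energy scale with $J^\star$.

## VI. Conclusion

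With resets, early termination and sub-Gaussian noise of known covariance, not knowing a fully observed linear system costs a fraction $\tilde{\mathcal O}(d/\sqrt N)$ of the optimal information, after a burn-in polylogarithmic in $\kappa$. This holds for every system on which the budget is feasible, and the rate is sharp in the worst case up to a logarithm.

The exact order of the burn-in remains open. Our lower bound on the rate uses $d-1$ inputs, so systems with few inputs may admit a better rate. Unknown noise covariance and experiments without resets are not treated here.

## APPENDIX

### A. Proof of Lemma 3

Write $G=G_k$, $M=M_k$ and $s=s_k$. We first record two consequences of (6) for a linear policy $\pi$.

*(a) If $g_j\le1/2$ for $j<h$ and $\hat\Sigma^\pi(h)\in\hat{\mathcal D}_h(2\beta)$, then $\Sigma^\pi(h)\preceq\frac83\hat\Sigma^\pi(h)$.*

Truncation does not increase energy, so $\langle G,\hat\Sigma^\pi(h-1)\rangle\le1/2$. The lower factor in (6) is then at least $\frac34\cdot\frac12$.

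*(b) If all $g_j\le1/2$ and $\langle W,\Sigma^\pi(h)\rangle\le\frac{16}{15}\beta$, then $\hat\Sigma^\pi(h)\in\hat{\mathcal D}_h(2\beta)$.*

We induct on $j\le h$, starting from $\hat\Sigma^\pi(0)=0$. If $\hat\Sigma^\pi(j-1)$ has energy at most $2\beta$, then $\langle G,\hat\Sigma^\pi(j-1)\rangle\le1/2$. By (6), $\hat\Sigma^\pi(j)\preceq\frac{15}8\Sigma^\pi(j)$, which has energy at most $2\beta$.

*(i)* Statement *(a)* applies to both kinds of episode, in the probing case because $h$ is minimal. Hence $\langle W,\Sigma_k\rangle\le16\beta/3$. The upper bound in (6) gives $s\le\frac54(1+s)\langle G,\Sigma_k\rangle$, which implies the second claim.

*(ii)* The error bound follows from (8). Let $\Sigma\in\mathcal D_h(6\beta)$. Truncating a feasible policy gives some $\Sigma'\in\mathcal D_h(\beta)$. The matrix $\Sigma''=(\Sigma+74\Sigma')/75$ has energy at most $\frac{16}{15}\beta$, and by Lemma 1 a linear policy generates it. Statements *(b)* and *(a)* give $\langle G,\Sigma''\rangle\le\frac83\cdot\frac12$. Therefore $\langle G,\Sigma\rangle\le100$.

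*(iii)* On $\hat{\mathcal D}_H(2\beta)$ we have $\langle G,\cdot\rangle\le1/2$. Let $\Sigma\in\mathcal D$ be generated by a linear policy $\pi$. By *(b)* and the upper bound in (6), $\hat\Sigma^\pi(H)$ is feasible for (11). By the lower bound in (6), its objective value is at least

$$\langle M,\Sigma_0+\Sigma\rangle\ge\phi(\Sigma_0+\Sigma).$$

Hence $v_k\ge\phi^\star$. Also $v_k>0$, because $M\succ0$ and $\Sigma\ne0$.

Now apply (6) to the policy that is played, and put $r=\frac{(1+\varepsilon)(1+s)}{(1-\varepsilon)(1-s)}$. We obtain

$$v_k/r\le\langle M,\Sigma_0+\Sigma_k\rangle\le v_k,\qquad\langle W,\Sigma_k\rangle\le r\beta.$$

The numerator and denominator of $r$ differ by $2(\varepsilon+s)$, and the denominator is at least $3/8$. Thus $1/r\ge1-2(\varepsilon+s)$ and $r\le1+6(\varepsilon+s)$. ∎

### B. Proofs of Lemmas 4 and 5

We use two standard facts. First, for a linear policy and $M\succeq0$, we can write $\langle M,Z\rangle=\sum_i(a_i^\top\xi)^2$, where $\sum_i|a_i|^2=\mathbb E\langle M,Z\rangle$. Each $a_i^\top\xi$ is $\sigma|a_i|$-sub-Gaussian. The triangle inequality for the subexponential norm [19, Section 2.7] gives

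$$\|\langle M,Z\rangle\|_{\psi_1}\le C\,\mathbb E\langle M,Z\rangle,\qquad\mathbb E\langle M,Z\rangle^2\le C\big(\mathbb E\langle M,Z\rangle\big)^2.\tag{15}$$

Second, fix $\Gamma\succ0$, and let $S=\sum w_tz_t^\top$ and $\Gamma'=\Gamma+\sum z_tz_t^\top$ be running sums. For a fixed unit vector $a$, [20, Theorem 1] states that, with probability at least $1-\delta$, at all times

$$|a^\top S\Gamma'^{-1/2}|^2\le\sigma^2\Big(\log\frac{\det\Gamma'}{\det\Gamma}+2\log\frac1\delta\Big).$$

Take a union bound over a $1/2$-net of the sphere with at most $5^n$ points. With probability at least $1-\delta$, at all times

$$\|S\Gamma'^{-1/2}\|_2^2\le C\Big(n+\log\frac1\delta+\log\frac{\det\Gamma'}{\det\Gamma}\Big).\tag{16}$$

*Proof of Lemma 4.* Let $I_k$ indicate that episode $k$ is run and (8) holds before it. By Lemma 3*(i)* and the definition of an $R$-prior, $\mathbb E\sum_kI_k\langle\bar G,Z_k\rangle\le NR$. Hence, with probability at least $1-2\delta$, this sum is at most $NR/\delta$ and (16) holds with $\Gamma=\Gamma_1=\bar G^{-1}$.

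On this event we prove (8) by induction. If it holds before all episodes $j<k$, then $\Gamma_k\preceq(1+NR/\delta)\Gamma_1$. Let $S_k$ be the value of $S$ before episode $k$. By (7),

$$(\hat\theta_k-\theta)\Gamma_k^{1/2}=S_k\Gamma_k^{-1/2}+(\bar\theta-\theta)\Gamma_1\Gamma_k^{-1/2}.$$

The last term has norm at most one. By (16), the left side has squared norm at most $\rho$ when $C_1$ is large. This is (8). The first inequality of the lemma follows as well.

For the second, let $X_k=\langle\Gamma_k^{-1},Z_k\rangle$ and $Y_k=\min\{1,X_k\}$. Since $\det\Gamma_{k+1}\ge(1+X_k)\det\Gamma_k$,

$$\sum_kY_k\le2\sum_k\log(1+X_k)\le2d\log(1+NR/\delta)\le C\rho.$$

The inequality $e^{-y}\le1-y/2$ on $[0,1]$ shows that $\exp\sum_k(\frac12\mathbb E_kY_k-Y_k)$ is a supermartingale. Outside a further event of probability $\delta$, we therefore have $\sum_k\mathbb E_kY_k\le C\rho$.

By (15) and the Paley–Zygmund inequality, $\mathbb E_kY_k\ge c\min\{1,\mathbb E_kX_k\}$. Lemma 3*(i)* and $\rho/\varepsilon\ge1$ give

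$$\min\{1,s_k\}\le\frac{5\rho}{2\varepsilon}\min\{1,\mathbb E_kX_k\}.$$

Summing proves the second inequality. Every probing episode has $s_k>1/2$, which bounds their number. ∎

*Proof of Lemma 5.* Let $\bar W=W_{xx}-W_{xu}W_{uu}^{-1}W_{ux}$, so that $\bar W\succeq\lambda_{\min}(W)I$. With $e=W_{uu}^{1/2}(u+W_{uu}^{-1}W_{ux}x)$,

$$z^\top Wz=x^\top\bar Wx+|e|^2,\qquad z^\top\Xi^{-1}z=|x|^2+\frac m\beta|e|^2.$$

Thus $\Xi^{-1}\preceq(m\kappa/\beta)W$, and $\langle\Xi^{-1},\Sigma\rangle\le6m\kappa$ on every $\mathcal D_h(6\beta)$. Every policy has $\mathbb Ex_1x_1^\top\succeq I$, so feasibility implies $\operatorname{Tr}\bar W\le\beta$. Hence $\langle W,\Xi\rangle=\operatorname{Tr}\bar W+\beta\le2\beta$.

The vectors $\Xi^{-1/2}z_1$ are independent across episodes, isotropic and $\sigma$-sub-Gaussian. By covariance concentration [19, Theorem 4.6.1], the matrix $\Lambda_0=\sum_kZ_k$ satisfies $\frac12N_0\Xi\preceq\Lambda_0\preceq2N_0\Xi$ with probability at least $1-\delta$.

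Apply (16) with $\Gamma=N_0\Xi$. Then $\Gamma'\preceq3\Gamma$ and $\Gamma'\preceq3\Lambda_0$. Since $\bar\theta-\theta=S\Lambda_0^{-1}$,

$$\|(\bar\theta-\theta)\Xi^{1/2}\|_2^2\le\frac2{N_0}\|S\Lambda_0^{-1/2}\|_2^2\le\frac{C(d+\log(1/\delta))}{N_0}\le1.\qquad∎$$

### C. Proof of Theorem 1

*The smoothed criterion.* The set $\mathcal M$ is closed, convex and closed under adding positive semidefinite matrices. By homogeneity, a supergradient $M$ of $\phi$ at $V\succ0$ belongs to $\mathcal M$ and satisfies $\langle M,V\rangle=\phi(V)$. The objective in (10) is coercive and strictly convex, so it has a unique minimizer $M_V\succ0$. We claim that

$$\Psi(V+Y)-\Psi(V)\ge\gamma\log\big(1+\langle M_V,Y\rangle/\gamma\big)\qquad\text{if }Y\succeq0,\tag{17}$$

$$\Psi(V')-\Psi(V)\le\phi(V')+\gamma d\log Q\qquad\text{if }0\prec V'\preceq QV.\tag{18}$$

For (17), first-order optimality gives $\langle V-\gamma M_V^{-1},M-M_V\rangle\ge0$ for $M\in\mathcal M$. Put $P=M_V^{-1}+Y/\gamma$. For positive definite $M\in\mathcal M$, it follows that

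$$\begin{aligned}\langle M,V+Y\rangle-\gamma\log\det M&\ge\langle M_V,V\rangle+\gamma\big(\langle M,P\rangle-d-\log\det M\big)\\&\ge\langle M_V,V\rangle+\gamma\log\det P\\&=\Psi(V)+\gamma\log\det(I+M_VY/\gamma).\end{aligned}$$

The last determinant is at least $1+\langle M_V,Y\rangle/\gamma$, which proves (17).

For (18), let $M'$ be a supergradient of $\phi$ at $V'$, and use $M=M'+M_V/Q$ in (10). This matrix satisfies $\langle M,V'\rangle\le\phi(V')+\langle M_V,V\rangle$ and $\det M\ge Q^{-d}\det M_V$.

*Counting episodes.* If $C_2\alpha\ge1$, the theorem is trivial for $C\ge C_2$. Assume $C_2\alpha<1$. For large $C_2$, this gives $m\le N$, and $\varepsilon\le1/4$ in Step 3. We analyze the algorithm without its safeguard, and show that the safeguard is not triggered. Until the last sentence of the proof, no constant depends on $C_2$.

Apply Lemma 5 to Step 1 and Lemma 4 to Step 2. These steps use at most $Cd^2\log^2(N\kappa/\delta)\le C\alpha N$ episodes, which is less than $N$. Step 2 therefore ends with all $g_h\le1/2$, and it returns a $100$-prior by Lemma 3*(ii)*.

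From here on, $\bar G,\rho,\varepsilon$ refer to Step 3. Since $\varepsilon N=\rho^2/\varepsilon=\rho\sqrt N\le C\alpha N$, Lemma 4 gives

$$\#\{\text{probing episodes}\}+\sum_{k\in\mathcal K}(\varepsilon+s_k)\le C\alpha N,\tag{19}$$

where $\mathcal K$ is the set of design episodes. In particular, at most $C\alpha N$ episodes are short. The failure probability so far is at most $8\delta$.

The two martingale arguments below are applied to Step 1 and to the episodes before which (8) holds, as relevant. This condition is determined by the past, and on the present event it excludes no episode.

*The budget.* By Lemmas 3 and 5, each episode has conditional expected energy at most $6\beta$. By Lemma 3*(iii)* and (19), these expectations sum to at most $\beta(N'+C\alpha N)$.

By (15), each centered energy $\langle W,Z_k-\Sigma_k\rangle$ has conditional moment generating function at most $\exp(C\lambda^2\beta^2)$ for $|\lambda|\le c/\beta$. There are at most $3N$ episodes. Take $\lambda=c/(\beta\sqrt N)$ and apply Markov's inequality. With probability at least $1-\delta$, the centered energies sum to at most

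$$C\beta\sqrt N\log(1/\delta)\le C\alpha N\beta.$$

Thus the number of episodes and $\langle W,\Lambda\rangle/\beta$ are both at most $N'+C\alpha N$. This is at most $N$ when $C_2$ is large, so the safeguard is inactive.

*Progress of the iterates.* For $k\in\mathcal K$, put $\ell_k=\langle M_k,\Sigma_0+Z_k\rangle/v_k\ge0$. Lemma 3*(iii)* and (15) give $\mathbb E_k\ell_k\ge1-2\varepsilon-2s_k$ and $\mathbb E_k\ell_k^2\le C$. Since $(1+y)^{-1}\le1-y+y^2$ for $y\ge0$,

$$\mathbb E_k(1+\ell_k/\gamma)^{-1}\le\exp\big(-\mathbb E_k\ell_k/\gamma+C/\gamma^2\big).$$

Apply Markov's inequality to the resulting product supermartingale, and use (17) and (19). With probability at least $1-\delta$, the final iterate $V$ satisfies

$$\begin{aligned}\Psi(V)-\Psi(V_1)&\ge\sum_{k\in\mathcal K}\gamma\log(1+\ell_k/\gamma)\\&\ge\sum_{k\in\mathcal K}\mathbb E_k\ell_k-\frac{CN}\gamma-\gamma\log\frac1\delta\ \ge\ N'-C\alpha N.\end{aligned}\tag{20}$$

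*From the iterates to the data.* By (7) and Lemma 5, the data of Steps 1 and 2 dominate $\bar G^{-1}$. Since $|\mathcal K|\le N-1$,

$$T:=U+\sum_{k\in\mathcal K}(\Sigma_0+Z_k)\preceq N\Sigma_0+\Lambda.$$

If $\phi(U)\ge N\phi^\star$, monotonicity proves (14). So assume $\phi^\star>\phi(U)/N$.

Every $\Sigma\in\mathcal D$ satisfies $\Sigma\preceq100\bar G^{-1}$, and hence $\phi^\star\le100\phi(U)$. Together with $v_k\ge\phi^\star$, this gives $\phi^\star V\preceq T$. The first inequality of Lemma 4 gives $T\preceq(101N/\delta)U$. Therefore $V\preceq QV_1$ with $Q=10100N^2/\delta$.

Since $\gamma d\log Q\le C\alpha N$, (18) and (20) imply $\phi(V)\ge N'-C\alpha N$. Consequently,

$$\phi(N\Sigma_0+\Lambda)\ge\phi^\star\phi(V)\ge(N'-C\alpha N)\phi^\star.$$

Dividing by $N$ and substituting the value of $N'$ proves (14). ∎

### D. Proof of Theorem 2

*An estimation bound.* Let $n=1$, $m=d-1$ and $p=d-2$. Let $A$ be known and $B=b^\top$, where

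$$b=b(\vartheta)=\big(\sqrt{1-|\vartheta|^2},\ \vartheta\big),\qquad\vartheta\in[-r,r]^p,\qquad r=\frac1{2\sqrt p}.$$

This cube has diameter one. Give the coordinates of $\vartheta$ independent densities $r^{-1}\cos^2(\pi\vartheta_i/2r)$. The Fisher information of this prior has trace $I_0=4\pi^2p^2\le40p^2$.

Let $\Pi_b=I-bb^\top$. The Jacobian $Db$ has range orthogonal to $b$, and $\|Db\|_2^2\le4/3$. For any adaptive experiment of bounded energy, the Fisher information $I(\vartheta)$ therefore has trace

$$\mathbb E_\vartheta\sum|Db^\top u|^2\le\tfrac43\,\mathbb E_\vartheta\sum|\Pi_bu|^2,$$

where the sums run over all applied inputs. The van Trees inequality [21] states that every estimator has Bayes risk at least $p^2/(\mathbb E\operatorname{Tr}I(\vartheta)+I_0)$. Hence

$$\mathbb E|\hat\vartheta-\vartheta|^2\ge\frac{p^2}{\frac43\mathbb E\sum|\Pi_bu|^2+40p^2}.\tag{21}$$

*(i)* In this family take $A=0$, $H=2$, $W=I$ and $\beta=2$. Use the A-criterion with $W_1=\operatorname{diag}(1,\tau^2I_m)$, where $0<\tau<1$. It satisfies $\phi(\Sigma)\le\Sigma_{xx}$.

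The policy $u_0=\sqrt{(1-\tau)/2}\,b$, $u_1\sim\mathcal N(0,\tau I/m)$ has energy $2$. It shows that

$$1/\phi^\star\le\frac2{3-\tau}+m^2\tau$$

for every $b$. Let $X=\Lambda_{xx}$ and $\mathcal R=\frac32N-\mathbb EX$, where the expectation includes the prior. Since $\tau$ can be chosen arbitrarily small, it suffices to prove $\mathcal R\ge c\min\{N,d\sqrt N\}$ for every learner.

Let $u_k$ and $u'_k$ be the first and second inputs of episode $k$, taken to be zero if they are not applied. Let $w_k$ be its first disturbance. Define

$$U=\sum_k|u_k|^2,\quad U'=\sum_k|u'_k|^2,\quad P=\sum_k|\Pi_bu_k|^2,\quad\zeta=\sum_{k=1}^N\big(2w_kb^\top u_k+w_k^2-1\big).$$

The budget and the dynamics give

$$X\le2N-U-U',\qquad X\le\sum_{k=1}^N(b^\top u_k+w_k)^2=N+U-P+\zeta.$$

Moreover, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le4\mathbb EU+2N\le10N$.

Put $Y=\frac32N+\frac12\zeta-X$, so that $\mathbb EY=\mathcal R$. Averaging the two bounds on $X$, and then using the second alone, gives

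$$Y\ge\tfrac12(P+U')\ge0,\qquad Y\ge\tfrac12N-U-\tfrac12\zeta.$$

If $U<N/4$, then $Y\ge N/8$ or $\zeta\ge N/4$. The Markov and Chebyshev inequalities give $\mathbb P(U<N/4)\le(8\mathcal R+160)/N$.

Choose $\hat\vartheta$ in the cube so that $\hat b=b(\hat\vartheta)$ minimizes $\sum_k|\Pi_{\hat b}u_k|^2$. Since $b^\top\hat b>0$,

$$\Pi_b+\Pi_{\hat b}\succeq(1-b^\top\hat b)I=\tfrac12|b-\hat b|^2I.$$

Thus $|\hat\vartheta-\vartheta|^2U\le4P\le8Y$. Splitting according to whether $U\ge N/4$, and applying (21), we obtain

$$\frac{40\mathcal R+160}N\ge\mathbb E|\hat\vartheta-\vartheta|^2\ge\frac{p^2}{3\mathcal R+40p^2}.$$

It follows that $\mathcal R+4\ge\min\{p\sqrt{N/240},\,N/3200\}$. Since $p\ge d/3$, this proves the claim for $N\ge C$.

*(ii)* Let $H=N+3$, $\lambda=10H^2$ and $g=1000H^7$. The state is $x_t=(y_t,q_t)$, and

$$y_{t+1}=gy_t+w_t,\qquad q_{t+1}=ay_t+u_t+w'_t,$$

where only $a$ is unknown. Take $W=\operatorname{diag}(g^{-2H},1,g^{-2H})$, $\beta=H$ and $\phi(\Sigma)=\Sigma_{yy}$. Then $\log\kappa\le CN\log N$.

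For $t\ge1$, the variable $y_t/g^{t-1}$ is centered Gaussian with variance in $[1,4/3]$. If $|a|\le g$, the policy $u_t=-ay_t$ has energy at most $H-1+4g^{-2}\le\beta$. In that case Assumption 1 holds and $\phi^\star\ge g^{2H-4}$.

Draw $a\sim\mathcal N(0,1)$. The paths of $y$ do not depend on $a$ or on the inputs, so we may generate all $N$ of them in advance. With probability at least $1-2NH/\lambda\ge4/5$, they all satisfy

$$g^{t-1}/\lambda\le|y_t|\le\lambda g^{t-1},\qquad1\le t\le H.$$

Condition on such paths, and let $h_k$ be the length of episode $k$.

Suppose $h_j\le j+2$ for all $j<k$, and consider the moment when $u_{k+1}$ is chosen in episode $k$. All transitions observed so far start at times $t\le k$. The posterior of $a$ is therefore Gaussian with precision at most $2NH\lambda^2g^{2k-2}$. Since $|y_{k+1}|\ge g^k/\lambda$, the next state $q_{k+2}$ is conditionally Gaussian with standard deviation at least $g/(\lambda^2\sqrt{2NH})$.

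By (4), the event $h_k\ge k+3$ requires $|q_{k+2}|\le\sqrt{NH}$. This has conditional probability at most $2NH\lambda^2/g$. Summing over $k$, the probability that some $h_k$ exceeds $k+2$ is at most $2N^2H\lambda^2/g\le1/5$.

Otherwise only times $t\le H-2$ contribute to $\Lambda$, and $\phi(\Lambda/N)\le H\lambda^2g^{2H-6}$. Thus, with probability at least $3/5-g^{-2}\ge1/2$, we have both $|a|\le g$ and $\phi(\Lambda/N)\le\phi^\star/100$. The same probability bound must hold for some fixed $a$ with $|a|\le g$. ∎

### E. Proof of Lemma 6

Rescale $W$ so that $J^\star=1$. Stack $z=(z_0,\dots,z_{H-1})$ and $w=(w_0,\dots,w_{H-2})$. Let $\mathcal A$ be the set of responses $z=\Phi w$ of the true system under feedback laws $u_t=\sum_{j\le t}K_{tj}x_j$.

Past disturbances can be recovered from the states, so these are exactly the responses in which $u_t$ is linear in $w_0,\dots,w_{t-1}$. Hence $\mathcal A$ is an affine space. The cost is the squared Euclidean norm $\|\Phi\|_W^2=\sum_t\|W^{1/2}\Phi_t\|_F^2$. The optimal response $\Phi^\star$ is the point of least norm in $\mathcal A$, so

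$$\|\Phi\|_W^2=1+\|\Phi-\Phi^\star\|_W^2,\qquad\Phi\in\mathcal A.$$

Let $E\Phi$ be the square matrix with block rows $\Delta\Phi_0,\dots,\Delta\Phi_{H-2}$. It is strictly block lower triangular. Exchanging the two models in the proof of Lemma 2 shows that the same feedback law, applied to $\hat\theta$, has response $\Phi(I+E\Phi)^{-1}$. Let $\hat J(\Phi)$ be the squared norm of that response. The true response $\Phi^{\rm ce}$ of $\hat\pi$ minimizes $\hat J$ over $\mathcal A$.

Put $D=\Phi^{\rm ce}-\Phi^\star$ and $r=\|D\|_W$. We may assume $r>0$. By hypothesis, $\|E\Phi\|_F\le\eta$ whenever $\Phi\in\mathcal A$ and $\|\Phi-\Phi^\star\|_W\le1$. Applying this to $\Phi^\star\pm D/r$ gives $\|ED\|_F\le\eta r$. Therefore

$$\sqrt{1+r^2}\le\hat J(\Phi^{\rm ce})^{1/2}\big(1+\|E\Phi^{\rm ce}\|_2\big)\le\frac{1+\eta+\eta r}{1-\eta}\le\frac{11+r}9,$$

where we used $\hat J(\Phi^{\rm ce})\le\hat J(\Phi^\star)\le(1-\eta)^{-2}$. If $r\ge1$, the left side is at least $(1+r)/\sqrt2$ and the right side is at most $\frac23(1+r)$, a contradiction. Hence $r<1$.

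For $\tau\in[0,1]$, let $\Phi=\Phi^\star+\tau D$ and $T=(I+E\Phi)^{-1}$. Then $\|\Phi\|_W^2\le2$, $\|T\|_2\le10/9$ and $\|TT^\top-I\|_2\le\frac52\eta$. The function $e(\tau)=\hat J(\Phi)-\|\Phi\|_W^2$ has derivative

$$e'(\tau)=2\big\langle D(TT^\top-I),\Phi\big\rangle_W-2\big\langle\Phi T(ED)T,\Phi T\big\rangle_W.$$

Consequently,

$$|e'(\tau)|\le\big(5\sqrt2+4(10/9)^3\big)\eta r\le13\eta r.$$

The inequality $\hat J(\Phi^{\rm ce})\le\hat J(\Phi^\star)$ now reads $r^2\le e(0)-e(1)\le13\eta r$. Therefore $J(\hat\pi)=1+r^2\le1+169\eta^2$. ∎

### F. Proof of Theorem 3

*(i)* Run Steps 1 and 2 of the algorithm. By Lemmas 3–5 and the lower bound on $N$, they use at most $N/2$ episodes and return a $100$-prior, with probability at least $1-5\delta$.

From this prior, run a stage with $R=100$ and $\varepsilon=C_3\rho^2/N$, ending it as soon as all $g_h\le1/2$. Choose $C_3$ large enough that Lemma 4 bounds the number of probing episodes by $N/2$. The lower bound on $N$, with a sufficiently large constant, ensures $\varepsilon\le10^{-4}$. This stage adds at most $3\delta$ to the failure probability.

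At termination, (8) and Lemma 3*(ii)* give

$$\langle\Delta^\top\Delta,\Sigma\rangle\le100\varepsilon\qquad\text{for all }\Sigma\in\mathcal D_H(6\beta)\supseteq\mathcal D_H(2J^\star).$$

Return the optimal policy for the final estimate, and apply Lemma 6 with $\eta^2=100\varepsilon$. Lemmas 3*(i)* and 5 bound the cost of each episode.

*(ii)* Use the family leading to (21), now with $A=1$, $H=3$ and $W=I$. Completing the square at $t=1$ gives

$$J(\pi)\ge1+\tfrac32\mathbb Ex_1^2+\mathbb E\big|u_1+\tfrac12bx_1\big|^2.$$

Since $\mathbb Ex_1^2\ge1$, we have $J^\star=5/2$, attained by $u_0=u_2=0$ and $u_1=-\frac12bx_1$. A linear policy therefore has excess cost at least $|K_1+\frac12b|^2$.

Let $\hat\vartheta$ be the projection of the last $p$ coordinates of $-2K_1$ onto the cube. Then

$$\min\{1,J(\hat\pi)/J^\star-1\}\ge\tfrac1{10}|\hat\vartheta-\vartheta|^2.$$

The claim follows from (21), since $\sum|\Pi_bu|^2\le\mathcal E$ and $p\ge d/3$. ∎
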